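# Polynomial phase and gapless transition in the hole probability of free fermions with a smooth dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For free fermions with a parabolic dispersion, the probability that a ball of radius $R$ is empty at temperature $T\sim1/R$ was recently predicted to have a transition, at which a gap opens in a dual gas in momentum space. Above the transition the predicted rate is a polynomial of degree $d+1$ in $1/(RT)$. We ask why it is a polynomial, and what ends this phase without rotational symmetry. We consider continuum fermions in $d\ge2$ with a smooth confining dispersion $\varepsilon$ and a regular Fermi surface, and a smooth convex hole of positive curvature. We prove that the rate is a polynomial of degree at most $d+1$ down to an explicit temperature, fixed by the curvature of the hole and the X-ray transform of $(\mu-\varepsilon)_+$. For generic holes we prove that the polynomial fails immediately below that temperature, although no gap opens. The rate below the transition is not determined.

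---

The positions of noninteracting fermions in equilibrium form a determinantal point process, so the probability that a region contains none of them is a Fredholm determinant. At fixed temperature its logarithm begins with a volume term and a surface term [1]. In the ground state it is much larger, of order $R^{d+1}$ for a ball of radius $R$ [2,3].

Del Vecchio Del Vecchio, Le Doussal and Schehr [4] recently connected these regimes. For $\varepsilon(k)=k^2/2$, a spherical hole and $T\sim1/R$, their Coulomb gas calculation predicts a transition when $R$ equals the thermal length $\xi_T=v_F/(\pi T)$, where $v_F$ is the Fermi velocity. There a gap opens in a dual gas in momentum space. For $R>\xi_T$ the rate is a polynomial of degree $d+1$ in $1/(RT)$. The transition was proved in $d=1$ by Xu [5], and analysed in a sector of fixed angular momentum by Huang, Xu and Zhao [6].

In $d=1$ a quadratic phase ended by a gap is familiar from the Gross–Witten–Wadia model [7]. In higher dimensions the polynomial appears only after integrating a complicated function of the angular momentum. It could therefore be an accident of symmetry. In this Letter we show that the polynomial is general, and that it is the gap which is special.

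**The model.** Let $d\ge2$ and $\hbar=k_B=1$. The Hamiltonian is $\sum_i\varepsilon(p_i)$ and the chemical potential $\mu$ is fixed. We make two standing assumptions.

- The dispersion $\varepsilon$ is smooth, tends to $+\infty$, and $e^{-\varepsilon}$ is integrable. The Fermi sea $\mathcal F=\{\varepsilon<\mu\}$ is nonempty, and $\nabla\varepsilon\ne0$ where $\varepsilon=\mu$. The sea need not be convex or connected.
- The hole is $R\Omega$, where $\Omega$ is a convex body whose support function $h(y)=\max_{x\in\Omega}x\cdot y$ is smooth for $y\neq0$. Its radii of curvature $H(n,e)=\partial_e^2h(n)$ are positive for every *frame*, meaning an orthonormal pair $(n,e)$.

Writing $P(R,T)$ for the hole probability, we set
$$\tau=\frac1{RT},\qquad \Phi_R(\tau)=-R^{-d-1}\log P(R,T). \tag{1}$$
As in [4], $P$ is the average of $\exp(-\sum_i v_T(k_i))$, with $v_T=\log(1+e^{(\mu-\varepsilon)/T})$, in a dual gas of momenta whose "Fermi sea" is the hole. We denote by $\varrho_R$ the mean density of the dual gas tilted by this weight, divided by $R^d$.

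Let $q=(\mu-\varepsilon)_+$. We need its X-ray transform and its half-Laplacian along lines:
$$X_n(k)=\frac1{2\pi}\int_{\mathbb R}q(k+sn)\,ds,\qquad \psi_k(y)=\frac1{2\pi}\int_0^\infty\frac{2q(k)-q(k+sy)-q(k-sy)}{s^2}\,ds. \tag{2}$$
Let $m_0(n,e)$ be the least constant such that $\partial_e^2X_n\ge-m_0$ as distributions, and let $m$ be the upper semicontinuous envelope of $m_0$. Define
$$\frac1{\tau_c}=\max_{(n,e)}\frac{m(n,e)}{H(n,e)}, \tag{3}$$
and call the maximizing frames *critical*. The kink of $q$ at the Fermi surface is convex, so $m$ is bounded and $\tau_c>0$. Also $\tau_c<\infty$, because $X_n$ is nonzero with compact support in $n^\perp$.

Our main results concern the two sides of $\tau_c$.

**Theorem 1 (polynomial phase).** *For $0<\tau\le\tau_c$ and $k\in\mathcal F$, the function $h-\tau\psi_k$ is the support function of a compact convex set $\Omega_k(\tau)$, and*
$$\lim_{R\to\infty}\Phi_R(\tau)=\Phi_+(\tau):=\int_0^\tau dt\int\frac{dk}{(2\pi)^d}\,q(k)\,|\Omega_k(t)|. \tag{4}$$
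*The function $\Phi_+$ is a polynomial of degree at most $d+1$, whose coefficient of $\tau^{d+1}$ does not depend on $\Omega$. For $\tau<\tau_c$, the density $\varrho_R$ converges weakly in $\mathcal F$ to $|\Omega_k(\tau)|/(2\pi)^d$.*

**Theorem 2 (transition without a gap).** *Assume that either*

*(a) there are finitely many critical frames, or*

*(b) $d=2$ and the widths of the sets $\Omega_k(\tau_c)$, $k\in\mathcal F$, have a positive lower bound.*

*Then there is $\tau_1>\tau_c$ such that, with $\Phi_+$ continued as a polynomial,*
$$\liminf_{R\to\infty}\Phi_R(\tau)>\Phi_+(\tau),\qquad\tau_c<\tau<\tau_1. \tag{5}$$
*In case (a), all weak limits of $\varrho_R$ in $\mathcal F$ are bounded below by a positive constant for $0<\tau<\tau_1$. For every dispersion, (a) holds on a dense $G_\delta$ set of holes, in the $C^\infty$ topology of $h$.*

Under (a) or (b), therefore, no limit of $\Phi_R$ is analytic at $\tau_c$.

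For the parabolic band, $\tau_c$ is reached when the smallest radius of curvature of the hole equals $\xi_T$. For a ball, Theorem 1 proves the high temperature branch predicted in [4]. For any ellipsoid with distinct axes, however close to a ball, case (a) applies and the transition has no gap.

The appearance of $\xi_T$ is also special. For a disc and $\varepsilon=|k|^4$, case (b) applies and the transition is at $R\approx0.59\,\xi_T$ (see End Matter).

**Outline of the proof.** A wave function of the dual gas, restricted to a line of direction $n$, obeys a one-dimensional Hardy space estimate. This confines its local frequencies $x$ near the momentum $k$ to the half-space $x\cdot n\le h(n)-\tau\psi_k(n)$. The volume of the intersection of these half-spaces bounds the density from above.

The Hessian of $\psi_k$ at $n$ equals $-\nabla^2X_n(k)$, which is constant along the line $k+\mathbb Rn$. As a result, the upper bound has exactly the right total mass while $h-\tau\psi_k$ is convex, and so it is attained. The polynomial then comes from Minkowski's theorem on the volume of a sum of convex sets.

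At $\tau_c$ the lower bound on the radii of curvature of the $\Omega_k$ reaches zero. A gap would require a whole set $\Omega_k$ to collapse, which is a stronger condition when $d\ge2$. To prove (5), we first show that the polynomial remains a lower bound. Equality would force the density to decrease somewhere when the hole is enlarged, which is impossible.

**Related work.** Combining a local upper bound on a reproducing kernel with a count of its total mass is a strategy of Berman [8]. Bedford and Taylor [9] expressed equilibrium densities on $\mathbb R^d\subset\mathbb C^d$ as volumes of convex sets. On compact complex manifolds, determinants of this kind are governed by a Monge–Ampère energy [10]. Tam and Kane [11] found that the connected density correlations of order above $d+1$ in a Fermi sea vanish at small generic wave vectors. Proposition 3 below is a large deviation counterpart of their observation. None of these results is used in the proofs.

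Several questions remain. We do not find the order of the transition, or prove that $\Phi_R$ converges for $\tau>\tau_c$. Theorem 2 also leaves out degenerate cases, such as a ball with an isotropic dispersion in $d\ge3$. For these we prove only Theorem 1.

## End Matter

### Isotropic dispersions

Let $\varepsilon$ be an increasing function of $|k|$, with Fermi momentum $k_F$. Then $X_n$ depends only on the distance $b$ from the line to the origin, and
$$X'(b)=-bW(b),\qquad W(b)=\frac1\pi\int_b^{k_F}\frac{\varepsilon'(k)\,dk}{\sqrt{k^2-b^2}}.$$
The eigenvalues of $-\nabla^2X_n$ on $n^\perp$ are $(bW)'$ and, with multiplicity $d-2$, $W$. Since $W$ is an average of $(bW)'$, the function $m$ is the constant $\sup(bW)'$. For the unit ball,
$$\frac1{\tau_c}=\sup_{0<b<k_F}(bW)',\qquad \Phi_+(\tau)=\frac2{(d+1)!}\int_0^{k_F}b^d\left[1-(1-\tau W(b))^{d+1}\right]db. \tag{6}$$

To derive the second formula we may mollify $q$ radially, as in Section III. Put $q_b(s)=q(\sqrt{b^2+s^2})$ and $\mathcal E(b)=\frac12\langle q_b,|\partial_s|q_b\rangle$. This is the integral of $q(k)\psi_k(n)$ along the line. With $g=q'(k)/k$ we have $\partial_bq_b=bg$, $\partial_sq_b=sg$ and $\int g\,ds=-2\pi W$. Symmetrizing gives
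$$\mathcal E'(b)=\frac b\pi\,\mathrm{p.v.}\!\iint\frac{g(s)\,s'g(s')}{s-s'}\,ds\,ds'=-2\pi bW^2.$$
In (S8) below, $b^{d-2}\det J_\tau=\frac1{d-1}\partial_b[b(1-\tau W)]^{d-1}$. Integrating by parts, and using $|\mathbb S^{d-1}||\mathbb S^{d-2}|=2(2\pi)^{d-1}/(d-2)!$, we obtain
$$\Phi_+''(\tau)=-\frac2{(d-1)!}\int b^dW^2(1-\tau W)^{d-1}db.$$
Together with $\Phi_+(0)=0$ and $\Phi_+'(0)=|\Omega|(2\pi)^{-d}\int q=\frac2{d!}\int b^dW\,db$, this gives (6).

For $\varepsilon=k^2/2$ one has $W=\sqrt{k_F^2-b^2}/\pi$. With $u=2/(\tau k_F)$, formula (6) gives $u_c=2/\pi$ and the polynomials $k_F^{d+1}\Phi_{d,+}(u)$ of [4].

For a disc, (b) holds whenever $\sup(bW)'>W(0)$. Indeed, the radius of curvature of $\Omega_k(\tau_c)$ at the normal angle $\theta$ is $r(\theta)=1-\tau_c(bW)'\ge0$. It is bounded below when the corresponding line passes near the origin. Such directions fill an arc whose length is bounded below for $k\in\mathcal F$. The width in direction $\theta_0$ is $\frac12\int_0^{2\pi}|\sin(\theta-\theta_0)|\,r(\theta)\,d\theta$, so it is bounded below too.

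For $\varepsilon=|k|^4$ and $x=b^2/k_F^2$,
$$(bW)'=\frac{v_F}{3\pi}\,\frac{1+4x-8x^2}{\sqrt{1-x}}.$$
The maximum is at $x=(3-\sqrt3)/4>0$. The disc therefore has a transition at
$$\frac R{\xi_T}=\frac{4(\sqrt3-1)}{3\sqrt{1+\sqrt3}}\approx0.5905.$$

### Linear statistics in the ground state

Exchange position and momentum. Consider the ground state with Fermi sea $k_F\Omega$, and any real $q\in C_c^\infty(\mathbb R^d)$. Proposition 3 states that
$$-\lim_{k_F\to\infty}k_F^{-d-1}\log\left\langle e^{-\tau k_F\sum_iq(x_i)}\right\rangle=\Phi_+(\tau),\qquad0\le\tau\le\tau_c,$$
with (2)–(4) computed from this $q$. The large deviation generating function, which is quadratic near the origin in one dimension, is there a polynomial of degree at most $d+1$ in $d$ dimensions.

## Supplementary Material

We use standard facts on support functions and mixed volumes from [12]. In particular, volume extends to a homogeneous polynomial of degree $d$ on differences of support functions.

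### I. From Fredholm determinants to the dual gas

For a bounded set $\Lambda\subset\mathbb R^d$ of positive volume, let $PW_\Lambda$ be the space of functions $f(k)=\int_\Lambda e^{-ik\cdot x}u(x)\,dx$ with $u\in L^2$. Let $v$ be real, continuous, bounded and integrable. Let $\Pi_v$ be the orthogonal projector of $L^2(dk)$ onto $e^{-v/2}PW_\Lambda$. If $A=\Pi_0e^{-v}\Pi_0$, acting on $PW_\Lambda$, then $\Pi_v=e^{-v/2}A^{-1}\Pi_0e^{-v/2}$. Define
$$D_\Lambda(v)=-\log\operatorname{Det}A,\qquad \rho_{\Lambda,v}(k)=\Pi_v(k,k)=\sup_{f\in PW_\Lambda}\frac{|f(k)|^2e^{-v(k)}}{\int|f|^2e^{-v}}. \tag{S1}$$
Both are invariant under translations of $\Lambda$. The free density is $\rho_0=|\Lambda|/(2\pi)^d$. Since $1-e^{-v_T}$ is the Fermi factor, $-\log P=D_{R\Omega}(v_T)$.

Differentiating along $v+sr$ gives
$$\partial_sD=\int r\rho,\qquad \partial_s\rho(k)=\int|\Pi(k,k')|^2\,\big(r(k')-r(k)\big)\,dk'. \tag{S2}$$
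We need four properties.

**(P1)** $D$ is increasing and concave in $v$, and $\int(\rho_{\Lambda,v}-\rho_0)=0$. These follow from (S2) and the symmetry of $|\Pi(k,k')|^2$.

**(P2)** By (S1), $\rho_{\Lambda,v}$ increases with $\Lambda$. Hence so does $D_\Lambda(v+r)-D_\Lambda(v)$ when $r\ge0$.

**(P3)** $D_{\Lambda\cup\Lambda'}+D_{\Lambda\cap\Lambda'}\ge D_\Lambda+D_{\Lambda'}$. This is the Koteljanskii inequality for principal minors of positive definite matrices [13]. It passes to Fredholm determinants by finite rank approximation.

**(P4)** If $v\ge0$ is supported in a compact set $B$, then
$$D(v+r)-D(v)\le\rho_0\big(\|r\|_1+|B|\,\|r\|_\infty\big).$$
Indeed, (S1) gives $\rho\ge\rho_0$ outside $B$. Thus $\int(\rho-\rho_0)_+=\int(\rho_0-\rho)_+\le\rho_0|B|$, and concavity bounds the left side by $\int r\rho$.

For a convex body $K$, write
$$F_R(K,q)=R^{-d-1}D_{RK}(\tau Rq).$$
For $T\le1$ we have $0\le v_T-q/T\le e^{-|\varepsilon-\mu|}$, so (P4) gives
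$$\Phi_R(\tau)=F_R(\Omega,q)+O(1/R). \tag{S3}$$

Property (P4) also shows that the $F_R$ are equicontinuous in $q\ge0$, for the uniform norm and supports in a fixed ball. They are then equicontinuous in $K$ for the Hausdorff distance. To see this, squeeze a nearby body between two dilates of $K$, and use (P2) and $D_{\lambda\Lambda}(v)=D_\Lambda(v(\cdot/\lambda))$.

### II. The polynomial phase: smooth potentials

In this section $d\ge1$, and $q\in C_c^\infty$ is real, of either sign. The map $q\mapsto\psi_\cdot(y)$ is the Fourier multiplier $\frac12|y\cdot x|$. Differentiating (2) twice in $y$ gives, on $n^\perp$,
$$\nabla^2(h-t\psi_k)(n)=\nabla^2h(n)+t\,\nabla^2X_n(k)=:J_t(k,n). \tag{S4}$$
So, for $d\ge2$, the functions $h-t\psi_k$ are all convex exactly when $t\le\tau_c$.

**Proposition 3.** *Suppose that $h-\tau'\psi_k$ is convex for all $k\in\mathbb R^d$. Then for $0\le\tau<\tau'$,*
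$$R^{-d}\rho_{R\Omega,\tau Rq}(k)\to(2\pi)^{-d}|\Omega_k(\tau)|\quad\text{in }L^1_{\rm loc},$$
*and $F_R(\Omega,q)\to\Phi_+(\tau)$ for $0\le\tau\le\tau'$.*

For the first claim we absorb $\tau$ into $q$, so that $\tau=1<\tau'$. We place the origin in the interior of $\Omega$.

#### A. Upper bound on the density

Let $U(k,y)=\frac1\pi\int q(k+sy)(1+s^2)^{-1}ds$ be the Poisson extension of $q$ along lines parallel to $y$. For $f\in PW_{R\Omega}$,
$$\int|f(k+iy)|^2e^{-RU(k,y)}dk\le e^{2Rh(y)}\int|f|^2e^{-Rq}\,dk. \tag{S5}$$
To prove this, put $n=y/|y|$. For almost every $b\in n^\perp$, the function $\zeta\mapsto f(b+\zeta n)e^{iRh(n)\zeta}$ belongs to the Hardy space $H^2$ of the upper half-plane. Multiply it by the bounded outer function with boundary modulus $e^{-Rq/2}$. The $L^2$ norm of the product on a horizontal line is at most its boundary norm. Integrating the squared norms over $b$ gives (S5).

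The map $q\mapsto U(\cdot,y)$ is the multiplier $e^{-|y\cdot x|}$. Hence $U(k,y)=q(k)-2\psi_k(y)+O(|y|^2)$, uniformly in $k$. Normalize $\int|f|^2e^{-Rq}=1$, fix $k$, and set
$$g(\zeta)=R^{-d/2}f(k+\zeta/R)\,e^{-Rq(k)/2-\nabla q(k)\cdot\zeta/2},\qquad\zeta\in\mathbb C^d.$$
For $|y|\le N$, (S5) gives
$$\int_{|\xi|\le N}|g(\xi+iy)|^2d\xi\le\exp\big(2h(y)-2\psi_k(y)+O(N^2/R)\big). \tag{S6}$$
By the submean inequality, these entire functions are locally bounded, uniformly in $f$, $k$ and $R\ge1$.

Any limit $g$ as $R\to\infty$ satisfies (S6) on all of $\mathbb R^d$, without the error term. By the Paley–Wiener theorem, $g(\zeta)=\int e^{-i\zeta\cdot x}u(x)dx$ with
$$(2\pi)^d\int|u|^2e^{2y\cdot x}dx\le e^{2h(y)-2\psi_k(y)}\quad\text{for all }y.$$
Letting $y\to\infty$ along rays shows that $u$ is supported in $\Omega_k(1)$. Taking $y=0$ and using Cauchy–Schwarz gives $|g(0)|^2\le|\Omega_k(1)|/(2\pi)^d$. By (S1),
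$$R^{-d}\rho_{R\Omega,Rq}\le C,\qquad\limsup_{R\to\infty}R^{-d}\rho_{R\Omega,Rq}(k)\le(2\pi)^{-d}|\Omega_k(1)|. \tag{S7}$$
The first bound does not use convexity of $h-\psi_k$. It holds uniformly when $(\Omega,q)$ is replaced by $(s\Omega,tq)$ with $s\le2$ and $0\le t\le1$.

#### B. Total mass of the upper bound

The first variation of volume and (S4) give
$$\partial_t|\Omega_k(t)|=-\int_{\mathbb S^{d-1}}\psi_k(n)\det J_t(k,n)\,dn, \tag{S8}$$
where the determinant is $1$ if $d=1$.

For fixed $n$, the determinant is bounded and constant along each line $k+\mathbb Rn$. The function $k\mapsto\psi_k(n)$ vanishes on lines that miss the support of $q$, and decays quadratically along the others. Its integral along every line is zero, since the multiplier vanishes at zero frequency. By Fubini, $|\Omega_k(t)|-|\Omega|$ is integrable and
$$\int\big(|\Omega_k(t)|-|\Omega|\big)\,dk=0. \tag{S9}$$

#### C. No mass escapes to infinity

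Choose $s_0\in(\frac12,1)$ with $s_0\tau'\ge1$. Parts A and B apply to $s\Omega$ for all $s\in[s_0,1]$. Let $\Pi_{s,t}$ and $\rho_{s,t}$ correspond to the set $sR\Omega$ and the potential $tRq$. Take $M$ so large that $q$ is supported in $|k|\le M/2$.

Let $|a|\le1/M$. The projector $\Pi'=e^{-ik\cdot a}\Pi_{s,t}e^{ik\cdot a}$ corresponds to $sR\Omega+a$. With $\delta=C/(MR)$, both $\Pi'$ and $\Pi_{s,t}$ lie between $\Pi_{s-\delta,t}$ and $\Pi_{s+\delta,t}$. Their difference has norm at most one, so
$$(\Pi'-\Pi_{s,t})^2\le\Pi_{s+\delta,t}-\Pi_{s-\delta,t}.$$
Taking the trace against $|q|$ gives
$$\iint|q(k)|\,|\Pi_{s,t}(k,k')|^2\,|e^{i(k-k')\cdot a}-1|^2\,dk\,dk'\le\int|q|\,(\rho_{s+\delta,t}-\rho_{s-\delta,t}).$$

Average over $|a|\le1/M$. The last factor on the left then has a positive lower bound for $|k-k'|\ge M/2$. Next integrate over $s\in[s_0,1]$. The right side telescopes and is $O(\delta R^d)$ by (S7). Inserting this in (S2) with $r=Rq$, and integrating over $t\in[0,1]$, we obtain
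$$\int_{s_0}^1ds\int_{|k'|>M}R^{-d}\,|\rho_{s,1}-\rho_{s,0}|\,dk'\le\frac CM. \tag{S10}$$

#### D. End of the proof

Let $\bar\varrho_s(k)$ be $(2\pi)^{-d}$ times the volume of the set with support function $sh-\psi_k$. Put $\Delta_R=\bar\varrho_s-R^{-d}\rho_{s,1}$.

By (S7), the negative part of $\Delta_R$ tends to zero pointwise and boundedly. By (P1), (S9) and (S10), the integral of $\Delta_R$ over $[s_0,1]\times\{|k|\le M\}$ tends to zero as $M\to\infty$, uniformly for large $R$. Hence
$$\limsup_{R\to\infty}\int_{s_0}^1ds\int_{|k|\le M}|\Delta_R|\,dk$$
tends to zero as $M\to\infty$. It is nondecreasing in $M$, so it vanishes for every $M$.

By (P2), $\rho_{1,1}$ is at least the average of $\rho_{s,1}$ over $s\in[1-\eta,1]$. Let $R\to\infty$ and then $\eta\to0$. Together with (S7), this gives convergence at $s=1$. The claim about $F_R$ follows by integrating (S2) in the coupling, with bounded convergence. ∎

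**Remark.** If $q\ge0$ and $L$ is any compact convex set, the limit of $F_R(\Omega+L,q)$ is given by (4) with $\Omega_k(t)+L$ in place of $\Omega_k(t)$. When $L$ has a smooth support function, this is Proposition 3. The general case follows by equicontinuity.

### III. The polynomial phase: the Fermi potential

Return to $q=(\mu-\varepsilon)_+$. Let $q^\eta$ be its convolution with a nonnegative mollifier of radius $\eta$. Convolution preserves the bounds $\partial_e^2X_n\ge-m$, so Proposition 3 applies to $q^\eta$ with $\tau'=\tau_c$.

For $k\in\mathcal F$, $\psi_k[q^\eta]\to\psi_k[q]$ uniformly on the sphere. Thus $h-\tau\psi_k$ is convex for $\tau\le\tau_c$, and the volumes converge.

To pass to the limit in (4), let $\ell=\max(\eta,\operatorname{dist}(k,\partial\mathcal F))$. For $|y|=1$, the second difference of $q^\eta$ in (2) is $O(\min(s^2/\ell,s,1))$. Hence $|\psi_k[q^\eta]|\le C(1+|\log\ell|)$, while $q^\eta(k)\le C\ell$. The integrand of (4) is therefore uniformly bounded, with bounded support. Dominated convergence, equicontinuity and (S3) prove (4). They also extend the Remark to this $q$.

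The volume $|\Omega_k(t)|$ is a homogeneous polynomial of degree $d$ evaluated at $h-t\psi_k$. So it is a polynomial in $t$, whose coefficient of $t^d$ depends only on $\psi_k$. This proves the claims about $\Phi_+$.

We now fix some notation. Let $\mathcal V_k(L,q)$ be the polynomial in $\tau$ that equals $|\Omega_k(\tau)+L|$ for small $\tau$. Let $\Phi_+(L,q)$ be the corresponding polynomial (4). Their degrees are bounded, so *any identity or convergence statement for them that holds for small $\tau$ holds for all $\tau$*.

For example, let $\phi\in C_c^\infty(\mathcal F)$. For small $|s|$, the potential $q+s\phi$ comes from the admissible dispersion $\varepsilon-s\phi$, and
$$\Phi_+(L,q+s\phi)-\Phi_+(L,q)=\tau\int_0^sds'\int\frac{dk}{(2\pi)^d}\,\phi(k)\,\mathcal V_k(L,q+s'\phi). \tag{S11}$$
For small $\tau$ and smooth $q$ and $L$, this follows from (S2) and Proposition 3. The approximations above give the general case.

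Finally let $\tau<\tau_c$. The concave functions $s\mapsto R^{-d-1}D_{R\Omega}(v_T+s\phi/T)$ converge to $\Phi_+(\{0\},q+s\phi)$ near $s=0$. Their derivatives at $0$ therefore converge too. By (S2) and (S11), this is the weak convergence of $\varrho_R$. Theorem 1 is proved. ∎

### IV. The transition

#### A. Generic holes and absence of a gap

Let $(n_0,e_0)$ be a critical frame. Take an ellipsoid with distinct axes, the longest along $n_0$ and the shortest along $e_0$. Its smallest radius of curvature $r_0$ is attained only at the four frames $(\pm n_0,\pm e_0)$. Let $g$ be its support function minus $r_0|y|$. Then $\partial_e^2g(n)\ge0$, with equality only at those frames. For every $\delta>0$, the critical frames of $h+\delta g$ are among these four.

For each integer $j$, consider the holes whose critical frames all lie at distance less than $1/j$ from some such quadruple. This set is dense by the above, and open because $m$ is upper semicontinuous. On the intersection over $j$, (a) holds.

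Now assume (a). Choose a smooth, one-homogeneous $g\le0$ whose Hessian is positive definite on $n^\perp$ at each critical direction $n$. For small $\delta>0$, $h+\delta g$ is the support function of a body $\Omega'\subset\Omega$ whose threshold $\tau_c'$ exceeds $\tau_c$. For $\tau<\tau_c'$,
$$\Omega'_k(\tau)=(1-\tau/\tau_c')\,\Omega'+(\tau/\tau_c')\,\Omega_k'(\tau_c').$$
By (P2) and Theorem 1 for $\Omega'$, every weak limit of $\varrho_R$ in $\mathcal F$ is at least $(1-\tau/\tau_c')^d|\Omega'|/(2\pi)^d$. This is the claimed bound, once we choose $\tau_1<\tau_c'$.

Since $\Omega_k(\tau_c)\supset\Omega_k'(\tau_c)$, we also see that (a) implies (b) when $d=2$. It remains to prove (5).

#### B. Directions with subcritical projections

Call a unit vector $a$ *good* if no critical frame is contained in $a^\perp$. We choose a smooth $\nu\ge0$ on the sphere, with compact support in the open set of good vectors. We require that $\nu$ not vanish identically on $n^\perp$ for any critical frame $(n,e)$.

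For $d=2$, take $\nu=1$. For $d\ge3$ such a $\nu$ exists by (a), because the vectors that are not good lie in finitely many subspaces of dimension $d-2$.

Let $Z$ be the convex body with the smooth support function $h_Z(y)=\int|a\cdot y|\,\nu(a)\,da$. It is a limit of sums of segments with directions in $\operatorname{supp}\nu$, and
$$\partial_e^2h_Z(n)=2\int_{\mathbb S^{d-1}\cap n^\perp}(a\cdot e)^2\nu(a)\,da. \tag{S12}$$
This is positive at critical frames, since a good $a\perp n$ is not orthogonal to $e$. We can therefore choose $\tau_1>\tau_c$ with two properties.

1. The threshold of $\Omega+Z$ is at least $\tau_1$.
2. For all $a\in\operatorname{supp}\nu$, all $k$ and all $\eta$, the function $h-\tau_1\psi_k[q^\eta]$ is convex on $a^\perp$.

The first follows from (3) by compactness. For $d\ge3$ the second follows from (S4). Indeed, the maximum of $m/H$ over the frames orthogonal to some $a\in\operatorname{supp}\nu$ is below $1/\tau_c$.

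For $d=2$ the second property reads $2\tau_1\psi_k(n)\le h(n)+h(-n)$. For $q$ itself, (b) gives this in $\mathcal F$ when $\tau_1$ is close to $\tau_c$, and $\psi_k\le0$ outside $\overline{\mathcal F}$. Convolution preserves the inequality.

Fix $\tau\in(\tau_c,\tau_1)$. Below, $\tilde q$ denotes $q+s\phi$ with $\phi\in C_c^\infty(\mathcal F)$ and $|s|$ small. Both properties hold for $\tilde q$ with $\tau$ in place of $\tau_1$. Define
$$\gamma_R(L,\tilde q)=F_R(\Omega+L,\tilde q)-\Phi_+(L,\tilde q).$$

#### C. The polynomial is a lower bound

Let $\Lambda$ be convex, $v\ge0$, and $a$ a unit vector. Let $\pi_a$ be the projection onto $a^\perp$, and put $v_\kappa=v(\kappa a+\cdot)$ on $a^\perp$. We claim that
$$D_{\Lambda+[0,ta]}(v)-D_\Lambda(v)\le t\int\frac{d\kappa}{2\pi}\,D_{\pi_a\Lambda}(v_\kappa). \tag{S13}$$

Apply (P3) to $\Lambda+[0,ta]$ and its translate by $t'a$, with $0\le t'\le t$. This shows that the left side is midpoint convex in $t$. It is increasing by (P2), hence convex. It is thus at most $t$ times its slope at infinity.

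To bound that slope, enlarge $\Lambda+[0,ta]$ to a piece of length $t+C$ of the cylinder $\pi_a\Lambda+\mathbb Ra$. Let $\chi$ be the indicator of this piece. Let $B$ be the compression of the Fourier multiplier $1-e^{-v}$ to the whole cylinder. Jensen's inequality for $\varphi(x)=-\log(1-x)$, followed by a Fourier transform along $a$, gives
$$\operatorname{Tr}\varphi(\chi B\chi)\le\operatorname{Tr}\chi\varphi(B)\chi=(t+C)\int\frac{d\kappa}{2\pi}D_{\pi_a\Lambda}(v_\kappa).$$
This proves (S13).

The polynomials satisfy the same relation with equality. For small $\tau$ this follows from $|K+[0,ta]|=|K|+t|\pi_aK|$, because the restriction of $\psi_k$ to $a^\perp$ is the function (2) of the slice of the potential through $k$.

Now let $a\in\operatorname{supp}\nu$. By property 2, Proposition 3 and its Remark apply in dimension $d-1$ to every slice of $\tilde q^\eta$. The rescaled right side of (S13) therefore converges to its polynomial counterpart. The convergence is dominated, by (P4) with $v=0$. Letting $\eta\to0$ gives, for every compact convex $L$,
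$$\gamma_R(L+[0,ta],\tilde q)\le\gamma_R(L,\tilde q)+o(1). \tag{S14}$$
Iterate this and approximate $Z$ by sums of segments. We get $\gamma_R(L+Z,\tilde q)\le\gamma_R(L,\tilde q)+o(1)$. The left side tends to zero by property 1 and Section III. Hence
$$\liminf_{R\to\infty}\gamma_R(L,\tilde q)\ge0. \tag{S15}$$

#### D. The inequality is strict

Suppose that (5) fails. By (S3) and (S15), $\gamma_R(\{0\},q)\to0$ along some sequence of $R$. Call $L$ *null* if $\gamma_R(L,q)\to0$ along this sequence. We construct two nested null simplices that contradict (P2).

**A negative determinant.** Since $\tau>\tau_c$, some frame has $\tau m_0(n_1,e)>H(n_1,e)$. By Sard's theorem, the lines parallel to $n_1$ and tangent to the Fermi surface form a closed set of measure zero. The measure $\partial_e^2X_{n_1}$ is bounded below by a constant, so it has no negative mass on that set.

There is therefore a line, nowhere tangent to the Fermi surface, on which $J_\tau$ has a negative eigenvalue. The X-ray transform is smooth near this line. The line meets $\mathcal F$, since otherwise $X_{n_1}$ would vanish near it. Let $k_0\in\mathcal F$ be one of its points.

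Property 1 forces $\nabla^2h_Z(n_1)\ne0$. By (S12) there is $a\perp n_1$ with $\nu(a)>0$. By property 2 and $\tau<\tau_1$, $J_\tau(k_0,n_1)$ is positive definite on $n_1^\perp\cap a^\perp$. It thus has one negative eigenvalue, and all the others are positive. So
$$\det J_\tau(k_0,n)<0\quad\text{for }n\text{ near }n_1. \tag{S16}$$
Fix a narrow open convex cone $\mathcal A$ around $a$ on whose directions $\nu>0$.

**Null simplices.** Suppose that $L$, $L'$ and $L\cup L'$ are compact and convex. Then adding a convex set commutes with taking their union and their intersection. Hence $\Phi_+(\cdot,q)$ obeys inclusion–exclusion, and (P3) gives
$$\gamma_R(L,q)+\gamma_R(L',q)\le\gamma_R(L\cup L',q)+\gamma_R(L\cap L',q).$$
By (S15), if the union and the intersection are null, then so is $L$.

For linearly independent $a_1,\dots,a_p\in\mathcal A$, put
$$Q_j(a_1,\dots,a_p)=\Big\{\sum_it_ia_i:\ t\in[0,1]^p,\ t_1\ge\dots\ge t_j\Big\}.$$
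The parallelotope $Q_1$ is null by (S14) and (S15). The hyperplane $t_j=t_{j+1}$ cuts $Q_j$ into $Q_{j+1}$ and another convex piece. The section is $Q_j(a_1,\dots,a_j+a_{j+1},\dots,a_p)$, which uses only $p-1$ vectors of $\mathcal A$. By induction on $p$ and then on $j$, every $Q_j$ is null. Taking $j=p$, we conclude that a simplex is null whenever its vertices can be ordered with successive differences in $\mathcal A$.

Choose a $(d-1)$-simplex $L_1\subset n_1^\perp$ and a point $x_0$ in its relative interior, so that $x_0$ and the vertices have distinct coordinates along $a$. Stretch the configuration along $a$ until all differences of these points lie in $\pm\mathcal A$. Let $L_2$ be the convex hull of $L_1$ and $x_0+\delta n_1$, with $\delta>0$ small.

Then $rL_1$ and $rL_2$ are null for all $r>0$. The function $h_{L_2}-h_{L_1}$ is nonnegative and nonzero. Its support on the sphere lies within $O(\delta)$ of $n_1$.

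**The contradiction.** The first variation of volume gives
$$\mathcal V_{k_0}(rL_2,q)-\mathcal V_{k_0}(rL_1,q)=r\int(h_{L_2}-h_{L_1})\det J_\tau(k_0,n)\,dn+O(r^2).$$
Indeed, the coefficient of $r$ has this form for $q^\eta$ and small $\tau$, hence for all $\tau$. It passes to the limit $\eta\to0$ because $J_\tau$ converges uniformly near $n_1$.

By (S16) we can fix $r>0$ for which the difference is negative. By continuity in $k$, there is then a nonnegative $\phi\in C_c^\infty(\mathcal F)$ with
$$\int\phi\,\mathcal V_k(rL_2,q)\,dk<\int\phi\,\mathcal V_k(rL_1,q)\,dk. \tag{S17}$$

Put $K_i=\Omega+rL_i$, so that $K_1\subset K_2$. For small $s>0$, (P2) and then concavity give
$$F_R(K_2,q)-F_R(K_2,q-s\phi)\ge F_R(K_1,q+s\phi)-F_R(K_1,q).$$
Let $R\to\infty$ along our sequence. Use nullity for the terms at $q$, and (S15) for those at $q\pm s\phi$. This yields
$$\Phi_+(rL_2,q)-\Phi_+(rL_2,q-s\phi)\ge\Phi_+(rL_1,q+s\phi)-\Phi_+(rL_1,q).$$
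Divide by $s$ and let $s\to0$. By (S11), the result contradicts (S17). This proves (5) and completes the proof of Theorem 2. ∎

## References

[1] H. Widom, *A theorem on translation kernels in n dimensions*, Trans. Amer. Math. Soc. **94**, 170 (1960).

[2] S. Torquato, A. Scardicchio and C. E. Zachary, J. Stat. Mech. P11019 (2008).

[3] G. Gouraud, P. Le Doussal and G. Schehr, EPL **137**, 50003 (2022).

[4] G. Del Vecchio Del Vecchio, P. Le Doussal and G. Schehr, *A transition in the hole probability at finite temperature for free fermions in d dimensions*, arXiv:2605.05431.

[5] S.-X. Xu, *Asymptotics of the finite-temperature sine kernel determinant*, arXiv:2403.06722.

[6] Y. Huang, S.-X. Xu and Y.-Q. Zhao, *Asymptotics of the finite-temperature Bessel kernel determinant*, arXiv:2612.32059.

[7] D. J. Gross and E. Witten, Phys. Rev. D **21**, 446 (1980); S. R. Wadia, Phys. Lett. B **93**, 403 (1980).

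[8] R. Berman, Math. Z. **248**, 325 (2004); Amer. J. Math. **131**, 1485 (2009).

[9] E. Bedford and B. A. Taylor, Trans. Amer. Math. Soc. **294**, 705 (1986).

[10] R. Berman and S. Boucksom, Invent. Math. **181**, 337 (2010); R. Berman, arXiv:0812.4224.

[11] P. M. Tam and C. L. Kane, *Topological density correlations in a Fermi gas*, arXiv:2310.03737.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. (Cambridge University Press, 2014).

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge University Press, 2013), Section 7.8.
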